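# The Total Curvature of Central Paths and Cauchy Trajectories in Random Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider semidefinite programs of order $n$ with $m$ Gaussian constraints, normalized so that the identity is primal and dual feasible. The ratio of $m$ to $n(n+1)/2$ stays away from 0 and 1. For the function with gradient $-X^{-\beta}$, the arc of the central path from the identity to the solution is a Cauchy trajectory. We determine the growth of its total curvature, in probability, as $n\to\infty$. It is asymptotic to an explicit multiple of $\log n$ for $1/2<\beta<2$, and to $\sqrt{(3/2)\log n}$ at the two endpoints. It is bounded for all other $\beta>0$. The logarithmic barrier gives $(\log n)/\sqrt8$, and $\operatorname{tr}X^{-1}$ is critical. We also prove that, with probability tending to one, a predictor–corrector method reaches duality gap $\varepsilon$ in $O(\log(n/\varepsilon))$ iterations, each using one factorization and $O(\log(n/\varepsilon))$ solves. The main tool is an exact formula for the law of the minimizer of a smooth convex function on a random subspace.

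**Keywords** Central path · Total curvature · Cauchy trajectory · Generalized proximal-point methods · Random semidefinite programs

## 1 Introduction

Da Cruz Neto et al. [1], extending work of Iusem et al. [2], showed that central paths, generalized proximal-point sequences and Cauchy trajectories of a semidefinite program describe the same curves. They asked how these curves behave for barriers such as $\det X^{-\gamma}$ and $\operatorname{tr}X^{-1}$. A basic part of this question is how much the curve bends on its way to the solution, and whether the barrier matters.

In linear programming, Dedieu et al. [3] proved that the average total curvature of the logarithmic central path is at most linear in the dimension. Allamigeon et al. [4] showed that the worst case is exponential. In semidefinite programming, the degree of the central curve was studied by Hoşten et al. [5] and by Basu and Mohammad-Nezhad [6]. Their bounds give only exponential estimates of the curvature when $m$ is of order $n^2$. We know of no earlier average-case estimate in this setting.

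A related question is why path-following methods need far fewer than the $O(\sqrt n\log(n/\varepsilon))$ iterations of the classical theory [7]. For linear programming, Mizuno et al. [8] gave a heuristic explanation, and Anstreicher et al. [9] proved an $O(n\log n)$ expected bound for exact termination in a model of Todd [10]. Probabilistic studies of semidefinite programs have treated the rank of the solution [11] and polynomial-time solvability [12].

In this paper we address both questions for a semidefinite analogue of Todd's model, with a number of constraints proportional to $n^2$. Let $\kappa$ be the total curvature of the arc from the identity to the solution, for the function with gradient $-X^{-\beta}$. We prove that, in probability,

$$
\kappa=\begin{cases}(1+o(1))\sqrt{\dfrac{(2-\beta)(2\beta-1)}{8\beta}}\,\log n,&1/2<\beta<2,\\[2mm](1+o(1))\sqrt{\tfrac32\log n},&\beta\in\{1/2,\,2\},\\[1mm]O(1),&\text{otherwise.}\end{cases}
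$$

The same estimates give a dimension-free rate for the proximal-point method, and a path-following method whose iteration count contains no power of $n$.

The proofs compare a random subspace with a random circular cone. This idea is due to Gordon [13] and underlies the convex Gaussian min–max theorem [14], which compares optimal values. We need an identity between the laws of the minimizers, because the curvature depends on eigenvalues down to the scale of their spacing. We obtain it from the coarea formula, in the spirit of the integral-geometric and Kac–Rice computations in [11, 15].

Section 2 describes the model. Section 3 proves the identity, and Sect. 4 applies it to the central path. The curvature is computed in Sect. 5, and the two methods are treated in Sect. 6.

### 1.1 Notation and Terminology

The space $S^n$ of symmetric matrices has dimension $N=n(n+1)/2$ and inner product $\langle X,Y\rangle=\operatorname{tr}XY$. The Frobenius, spectral and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. For a linear operator on a Euclidean space, $\|\cdot\|$ is the operator norm. We put $\hat v=v/\|v\|$.

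Constants $c,K>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $\beta,\theta_0$ of Sect. 2. The order $n$ is always large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $o(n^{-j})$ for every $j$, uniformly in the other variables. Set

$$\ell=\exp\big((\log n)^{1/3}\big),\qquad \delta=1/(n\ell^2).$$

A GOE matrix has density proportional to $\exp(-n\|G\|^2/4)$. Let $\varrho(\lambda)=\sqrt{(4-\lambda^2)_+}/(2\pi)$. Denote by $\mathcal G$ the set of $G\in S^n$ with $\|G\|_{\rm op}\le3$ whose eigenvalues satisfy $|\#\{i:\lambda_i\le x\}-n\int_{-\infty}^x\varrho|\le\ell$ for all $x$. For $G\in\mathcal G$ and a function $h$ of total variation $\operatorname{TV}(h)$,

$$\Big|\sum_ih(\lambda_i)-n\int h\varrho\Big|\le\ell\operatorname{TV}(h).\tag{1}$$

**Lemma 1.1** (Erdős, Yau and Yin [16]) *A GOE matrix belongs to $\mathcal G$ w.o.p.*

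The next lemma is standard concentration on the sphere. Its last assertion follows from its first by a net argument; see [17].

**Lemma 1.2** *Let $g$ be uniform on the unit sphere of a subspace of $S^n$ of dimension $N'\ge N-2$. For a unit vector $v$, a self-adjoint contraction $B$ of this subspace and $0<\varepsilon<1$,*

$$\mathbf P(|\langle g,v\rangle|>\varepsilon)+\mathbf P(|\langle g,Bg\rangle-\operatorname{tr}B/N'|>\varepsilon)\lesssim e^{-c\varepsilon^2N}.$$

*For any linear contraction $B$ into $S^n$, $\|Bg\|_{\rm op}\lesssim n^{-1/2}$ w.o.p.*

## 2 Preliminaries

Let $\mathcal AX=(\langle A_i,X\rangle)_{i\le m}$ and consider

$$\text{(P)}\ \min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad\text{(D)}\ \max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\}.$$

Fix $\theta_0\in(0,1/2)$. Our standing assumptions are:

(A1) $C=I$ and $b=\mathcal AI$.

(A2) $A_1,\dots,A_m$ are independent GOE matrices, and $\theta:=m/N\in[\theta_0,1-\theta_0]$.

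Every strictly feasible primal–dual pair can be brought to the form A1, by a congruence sending a point of its logarithmic central path to $(I,I)$ and a translation of $y$. The problem is then determined by $L=\operatorname{Null}(\mathcal A)$. Under A2, $L$ is uniformly distributed among the subspaces of dimension $d=N-m$. Let $P$ be the orthogonal projection onto $L$.

Fix $\beta>0$. Let $\varphi(X)=\operatorname{tr}X^{1-\beta}/(\beta-1)$ if $\beta\ne1$, and $\varphi(X)=-\log\det X$ if $\beta=1$. The function $\operatorname{tr}X+\mu\varphi(X)$ is strictly convex and coercive, and its gradient blows up at the boundary of the cone. Hence it has a unique minimizer $X(\mu)\succ0$ on $I+L$, characterized by

$$X-I\in L,\qquad S-I\in L^\perp,\qquad S=\mu X^{-\beta}.\tag{2}$$

We study the arc $0<\mu\le1$, which starts at $X(1)=I$.

With $\mu=1/(1+t)$, (2) reads $\nabla\varphi(X)-\nabla\varphi(I)+tC\in L^\perp$. Differentiating gives

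$$P\nabla^2\varphi(X)\,\frac{dX}{dt}=-PC.\tag{3}$$

Thus, as in [1, Sect. 5], the arc is the Cauchy trajectory from $I$ for the metric $\nabla^2\varphi$.

*Example 2.1* The values $\beta=1$ and $\beta=2$ give Examples 3.2 and 3.4 of [1]. For Example 3.3, the barrier $\det X^{-\gamma}$, the Cauchy trajectory from $I$ is the arc with $\beta=1$. Indeed, $X(\mu)$ is its point at the time given by $\gamma+t=\gamma\det X(\mu)^{-\gamma}/\mu$. This change of parameter is monotone by [1, Proposition 3.1].

We use the parameter $a=\mu^{1/(\beta+1)}$, write $X_a,S_a$ for the solution of (2), and denote $d/d\log a$ by a dot. The *total curvature* is the length of the curve of unit tangents:

$$\kappa=\int_0^1k(a)\,\frac{da}a,\qquad k(a)=\frac{\operatorname{dist}(\ddot X,\mathbb R\dot X)}{\|\dot X\|}.$$

**Lemma 2.1** *Almost surely, for all $a\in(0,1)$, we have $X\ne I$, $S\ne I$, $\dot X\ne0$, $\operatorname{tr}X\le n$, $\operatorname{tr}S\le n$ and $k+\|\dot X\|+\|\dot S\|\lesssim(n/a)^K$.*

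*Proof* Almost surely $I\notin L\cup L^\perp$, which gives the first three claims. Since $\langle X-I,S-I\rangle=0$,

$$(1-\mu)\operatorname{tr}(X-I)=\mu\langle X-I,X^{-\beta}-I\rangle\le0.$$

The same argument with $X=\mu^{1/\beta}S^{-1/\beta}$ bounds $\operatorname{tr}S$. So the spectrum of $X$ lies in $[(\mu/n)^{1/\beta},n]$. Therefore $\nabla^2\varphi$, its inverse and $\nabla^3\varphi$ are bounded by a power of $n/a$. The last claim follows from (3) and its derivative $P\nabla^2\varphi\,X''=-P\nabla^3\varphi[X',X']$. □

## 3 Convex Minimization on a Random Subspace

For Theorem 3.1 and its corollary, $\mathcal V$ is any Euclidean space of dimension $N=d+m$, with $d,m\ge2$ and $\theta=m/N$. The subspace $L$ is uniform of dimension $d$. Let $F$ be smooth, with positive definite Hessian, on an open convex subset of $\mathcal V$. Assume that almost surely $F$ has a minimizer $p$ on $L$, with $p\neq0$ and $q:=-\nabla F(p)\ne0$. Then $q\in L^\perp$. Define

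$$g=\sqrt\theta\,\hat p-\sqrt{1-\theta}\,\hat q,\qquad\alpha=\sqrt{\frac\theta{1-\theta}}\,\frac{\|q\|}{\|p\|},\qquad A=\frac{\nabla^2F(p)}\alpha,\qquad D=(1+A)^{-1}.$$

Thus $g$ is the unit vector in the direction of $\alpha p-q$. Let $\Pi$ be the projection onto $\mathcal V'=\{p,q\}^\perp$, and let $L'=L\cap\mathcal V'$. On $\mathcal V'$ define the positive definite Schur complement

$$\tilde Av=\Pi Av-\frac{\langle A\hat p,v\rangle}{\langle A\hat p,\hat p\rangle}\,\Pi A\hat p .$$

Its compression to $L'$ is denoted by $\tilde A|_{L'}$.

**Theorem 3.1** *Under these assumptions the following hold.*

(i) *The point $p$ is the unique minimizer of $F$ on the cone $\{v:\langle g,v\rangle\ge\sqrt\theta\|v\|\}$. In particular, $p,q,\alpha,D$ are functions of $g$.*

(ii) *With respect to the uniform probability on the sphere, $g$ has density $c_{N,m}\,\pi(g)$ on its range. Here $c_{N,m}\lesssim\sqrt N$, and $\pi(g)$ is the coefficient of $x^{d-1}$ in $\det(1+x\tilde A)/\det(1+\tilde A)$.*

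(iii) *Given $g$, the subspace $L'$ has density proportional to $\det(\tilde A|_{L'})$ with respect to the uniform law on $(d-1)$-dimensional subspaces of $\mathcal V'$. This density has $L^2$ norm at most $N$.*

*Proof* The point $p$ lies in the cone. Every $v$ in the cone satisfies

$$-\sqrt{1-\theta}\,\langle\hat q,v\rangle=\langle g,v\rangle-\sqrt\theta\langle\hat p,v\rangle\ge0,$$

so $\langle\nabla F(p),v-p\rangle\ge0$. This proves (i). It also shows that the fiber of $L\mapsto g$ consists of all subspaces $\mathbb Rp\oplus L'$ with $L'\subset\mathcal V'$.

The map $L\mapsto g$ is smooth by the implicit function theorem. We compute its normal Jacobian. A tangent vector at $L$ is a linear map $T:L\to L^\perp$, measured in the Hilbert–Schmidt norm. Orthonormal coordinates normal to the fiber are

$$t_0=\langle T\hat p,\hat q\rangle,\qquad t_1=\Pi T\hat p,\qquad t_2=\Pi T^*\hat q.$$

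Put $v=\alpha\,dp/\|\alpha p-q\|$. Differentiating $p\in L$ and $q\in L^\perp$ gives

$$(1-P)v=\sqrt\theta\,T\hat p,\qquad PAv=\sqrt{1-\theta}\,T^*\hat q.$$

Consequently,

$$dg=v-\langle v,\hat p\rangle\hat p+Av-\langle Av,\hat q\rangle\hat q=\Pi(1+A)v+t_0\big(\sqrt\theta\,\hat q+\sqrt{1-\theta}\,\hat p\big).$$

The last vector in parentheses has unit norm. So the differential is block triangular, and it suffices to consider $t_0=0$.

In that case $\langle v,\hat q\rangle=\langle Av,\hat p\rangle=0$, whence $\Pi Av=\tilde Av'$ for $v'=\Pi v$. If $P'$ projects $\mathcal V'$ onto $L'$, then

$$dg=(1+\tilde A)v',\qquad(1-P')v'=\sqrt\theta\,t_1,\qquad P'\tilde Av'=\sqrt{1-\theta}\,t_2.$$

The normal Jacobian is therefore

$$\theta^{(m-1)/2}(1-\theta)^{(d-1)/2}\,\frac{\det(1+\tilde A)}{\det(\tilde A|_{L'})}.$$

The coarea formula now gives the conditional law in (iii).

Work in an eigenbasis of $\tilde A$, with eigenvalues $\tilde a_i$. By the Cauchy–Binet formula,

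$$\det(\tilde A|_{L'})=\sum_{|\mathcal J|=d-1}\Delta_{\mathcal J}\prod_{i\in\mathcal J}\tilde a_i,$$

where the $\Delta_{\mathcal J}$ are the principal minors of $P'$. Each has mean $\binom{N-2}{d-1}^{-1}$ under the uniform law.

Let $\sigma_j=2\pi^{j/2}/\Gamma(j/2)$. The Grassmannian has volume $\prod_{j\le N}\sigma_j/(\prod_{j\le d}\sigma_j\prod_{j\le m}\sigma_j)$. Integrating over the fibers gives the density in (ii), with

$$c_{N,m}=\frac{\sigma_d\,\sigma_m}{\sigma_{N-1}\,\theta^{(m-1)/2}(1-\theta)^{(d-1)/2}\binom{N-2}{d-1}}\asymp\sqrt{\frac{md}N}$$

by Stirling's formula.

Finally, realize a uniform $L'$ as the range of an $(N-2)\times(d-1)$ Gaussian matrix $Z$. Then $\Delta_{\mathcal J}=(\det Z_{\mathcal J})^2/\det Z^TZ$ is independent of $Z^TZ$. Hence

$$\frac{\mathbf E\Delta_{\mathcal J}^2}{(\mathbf E\Delta_{\mathcal J})^2}\le\frac{\mathbf E(\det Z_{\mathcal J})^4}{(\mathbf E(\det Z_{\mathcal J})^2)^2}=\prod_{j=1}^{d-1}\frac{j+2}j\le N^2.$$

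The density in (iii) is a convex combination of the functions $\Delta_{\mathcal J}/\mathbf E\Delta_{\mathcal J}$, so it has $L^2$ norm at most $N$. □

**Corollary 3.1** *The density of $g$ is at most*

$$K\sqrt N\,\min\Big\{e^{-(\operatorname{tr}D-m)^2/N},\ \big(1+\operatorname{tr}(D-D^2)\big)^{-1/2}\Big\}.$$

*Proof* Take independent Bernoulli variables whose means are the eigenvalues of $(1+\tilde A)^{-1}$. Then $\pi(g)$ is the probability that their sum is $m-1$. Since $A-(\tilde A\oplus0)$ has rank at most 5, the sum has mean $\operatorname{tr}D+O(1)$ and variance $\operatorname{tr}(D-D^2)+O(1)$. Apply Hoeffding's inequality and the standard bound $K(1+\text{variance})^{-1/2}$ for the atoms of a Bernoulli sum. □

We return to the dimensions in A2. Applied to a quadratic function, the theorem controls a random linear system.

**Lemma 3.1** *Let $\mathcal V'\subset S^n$ have codimension 2, and let $P'$ project onto a uniform subspace $L'\subset\mathcal V'$ of dimension $d-1$. Let $0\prec D'\prec1$ be a fixed self-adjoint operator on $\mathcal V'$ with*

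$$|\operatorname{tr}D'-m|\lesssim n\ell,\qquad\operatorname{tr}(D'-D'^2)\gtrsim N.$$

*Put $J'=P'-D'$ and $\Lambda=\operatorname{tr}D'/\operatorname{tr}(D'-D'^2)\asymp1$. Then $\|J'^{-1}\|\lesssim1$ w.o.p. For fixed unit vectors $v,v'\in\mathcal V'$ and a fixed linear contraction $B$ into $S^n$, the vector $z=J'^{-1}v$ satisfies, w.o.p.,*

$$\|Bz\|_{\rm op}+|\langle z,v'\rangle|+\big|\,\|P'z\|-\sqrt\Lambda\,\big|\lesssim n^{-1/2}.$$

*Proof* If $J'z=v$, then $\xi=P'z=v+D'z$ lies in $L'$, and $\eta=\xi-z=v-(1-D')z$ is orthogonal to $L'$. Thus

$$0=\langle\xi,\eta\rangle=\|v\|^2+\langle(2D'-1)v,z\rangle-\langle z,(D'-D'^2)z\rangle.\tag{4}$$

Taking $v=0$ shows that $J'$ is invertible.

Let $H=D'^{-1}-1$. Then $\eta=D'^{-1}v-H\xi$, so $\xi$ minimizes $\frac12\langle x,Hx\rangle-\langle D'^{-1}v,x\rangle$ on $L'$. Almost surely $\xi,\eta\ne0$. Apply Theorem 3.1 in $\mathcal V'$. It provides a number $\alpha'$ and the unit vector $g'$ in the direction of $\alpha'\xi-\eta$.

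Let $\ell/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. By Corollary 3.1 and Lemma 1.2, the following hold outside an event of probability $KNe^{-c\varepsilon^2N}$:

- $|\operatorname{tr}(1+H/\alpha')^{-1}-(m-1)|\le\varepsilon N$;
- the inner products of $g'$ with $v$, $v'$ and $D'v$ are at most $\varepsilon$ in absolute value;
- $|\langle g',D'^jg'\rangle-\operatorname{tr}D'^j/(N-2)|\le\varepsilon$ for $j=1,2$.

The function $x\mapsto\operatorname{tr}(1+H/x)^{-1}$ is increasing, equals $\operatorname{tr}D'$ at 1, and has derivative $\gtrsim N$ on $[1/2,2]$. Hence $|\alpha'-1|\lesssim\varepsilon$, and so $\|\hat z-g'\|\lesssim\varepsilon$. Now (4) gives

$$\|z\|^2=\frac{N-2}{\operatorname{tr}(D'-D'^2)}+O(\varepsilon),\qquad\|\xi\|^2=\langle v+D'z,z\rangle=\Lambda+O(\varepsilon).$$

Taking $\varepsilon=\ell/n$ and using the last part of Lemma 1.2 proves the assertions about $z$.

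Taking $\varepsilon=\varepsilon_0$ gives $\mathbf P(\|J'^{-1}v\|>K)\le e^{-cN}$ for each unit $v$, and hence for an independent uniform $v$. If $\|J'^{-1}\|\ge M$, then $\|J'^{-1}v\|>K$ on a spherical cap of the form $\langle v,v_0\rangle>K/M$. For a large constant $M$, this cap has measure at least $e^{-cN/2}$. Therefore $\mathbf P(\|J'^{-1}\|\ge M)\le e^{-cN/2}$. □

## 4 Central Paths in Random Semidefinite Programming

Fix $a\in(0,1)$. Apply Theorem 3.1 to $F(p)=\operatorname{tr}p+\mu\varphi(I+p)$, so that $p=X-I$ and $q=S-I$. Multiply $g$ by an independent variable distributed as the Frobenius norm of a GOE matrix, and call the result $G$. Its density with respect to the GOE law is bounded as in Corollary 3.1. Hence, w.o.p.,

$$G\in\mathcal G,\qquad|\operatorname{tr}D-m|\le n\ell.\tag{5}$$

Define $\rho>0$ by $\alpha p-q=\rho G$, and put $E=(1-\alpha)/\rho$. Then

$$U:=\alpha X-S=\rho\,(G-EI).\tag{6}$$

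We work in a common eigenbasis of $X,S,U,G$, with eigenvalues $x_i,s_i,u_i,\lambda_i$. The operator $D$ multiplies the $(i,j)$ entry of a matrix by

$$D_{ij}=\frac{\alpha(x_i-x_j)}{u_i-u_j},\qquad\text{read as }\frac{\alpha x_i}{\alpha x_i+\beta s_i}\text{ if }u_i=u_j.$$

An average over $i$ is denoted by a bar.

**Lemma 4.1** *There are constants $a_1,c_0>0$ such that the following hold whenever $G\in\mathcal G$.*

(i) *$\alpha\asymp1$, $\|X\|_{\rm op}+\|S\|_{\rm op}\lesssim1$ and $\|\hat p\|_{\rm op}+\|\hat q\|_{\rm op}\lesssim n^{-1/2}$.*

(ii) *If $a\le a_1$, then $\rho\asymp1$ and $|E|\le2-5c_0$.*

(iii) *$\operatorname{tr}(D-D^2)\gtrsim N$, $\langle\hat p,(1-D)\hat p\rangle\gtrsim1$ and $\langle\hat q,D\hat q\rangle\gtrsim1$.*

(iv) *If $a\le a_1$, then $\operatorname{dist}(DS,\mathbb RDq)\gtrsim\|DS\|$.*

*Proof* Put $\psi_i=\alpha(x_i-1)/\rho$ and $\chi_i=(1-s_i)/\rho$. Both increase with $\lambda_i$, and $\psi_i+\chi_i=\lambda_i$. By the definition of $g$,

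$$\overline{\psi\chi}=0,\qquad\overline{\lambda\psi}=\overline{\psi^2}=\theta\,\overline{\lambda^2},\qquad\overline{\lambda\chi}=\overline{\chi^2}=(1-\theta)\,\overline{\lambda^2}.\tag{7}$$

By (1), $\bar\lambda=O(\ell/n)$ and $\overline{\lambda^2}=1+O(\ell/n)$. Thus $\psi$ and $\chi$ have oscillation at most 6, absolute value at most 8, and variance $\gtrsim1$. This gives the bound on $\hat p$ and $\hat q$.

Lemma 2.1 gives $\bar\psi\le0\le\bar\chi$, so $\min\psi_i\le-c$ and $\max\chi_i\ge c$. Since $x_i,s_i>0$, we obtain $\rho/\alpha\lesssim1$ and $\rho\lesssim1$. Hence $X$ and $S$ are bounded.

The oscillations of $x$ and $s$ have orders $\rho/\alpha$ and $\rho$. If $\rho/\alpha\le1/16$, then $x_i\in[1/2,3/2]$, and $s_i=\mu x_i^{-\beta}$ gives $\rho\lesssim\rho/\alpha$. Otherwise $\alpha\le16\rho$. In both cases $\alpha\lesssim1$. Exchanging $x$ and $s$ gives $1/\alpha\lesssim1$, and (i) is proved.

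Since $x_i^\beta s_i=a^{\beta+1}$, we have $\min(x_i,s_i)\le a$. For small $a$ this forces $\rho\gtrsim1$, and

$$\alpha x_i=\rho(\lambda_i-E)_++O(a),\qquad s_i=\rho(\lambda_i-E)_-+O(a).\tag{8}$$

By (7), $\int\lambda(\lambda-E)_+\varrho=\theta+O(a)+o(1)$. The integral is continuous in $E$, equals 1 for $E\le-2$, and equals 0 for $E\ge2$. This proves (ii).

If $a\ge a_1$, then $x_i,s_i\asymp1$ and $c\le D_{ij}\le1-c$, so (iii) holds. Suppose $a\le a_1$, decreasing $a_1$ if necessary. There are $\gtrsim n$ indices $i$ with $\lambda_i\ge E+c_0$, and $\gtrsim n$ indices $j$ with $\lambda_j\le E-c_0$. For these, (8) gives

$$c\le D_{ij}\le1-c,\qquad s_i,\,x_j\le\tfrac12,\qquad D_{jj}\le\tfrac12\le D_{ii}.$$

Since $\|p\|,\|q\|\lesssim\sqrt n$, (iii) follows.

For (iv), the diagonal matrix $R=DS-\gamma Dq$ has entries

$$R_{ii}=D_{ii}(1-s_i)\Big(\frac{s_i}{1-s_i}+\gamma\Big).$$

If $\lambda_i-E\in[c_0,2c_0]$ and $\lambda_j-E\in[3c_0,4c_0]$, then $s_i/s_j\ge(4/3)^\beta$. Hence $|R_{ii}|+|R_{jj}|\gtrsim|\gamma|$. There are $\gtrsim n$ disjoint such pairs, so $\|R\|\gtrsim|\gamma|\sqrt n\gtrsim\|\gamma Dq\|$. Thus $\|DS\|\lesssim\|R\|$. □

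The number $E$ depends on $G$, so we must rule out that it stays very close to an eigenvalue.

**Lemma 4.2** *For each fixed $a\le n^{-2}$, we have $\min_i|\lambda_i-E|>\delta$ with probability $1-O(1/\ell)$.*

*Proof* By Corollary 3.1 and Lemma 4.1(iii), the law of $G$ restricted to $\mathcal G$ is at most $K$ times the GOE law. Write $G=G^\circ+\tau I$ with $\operatorname{tr}G^\circ=0$. Under the GOE law, $\tau$ is independent of $G^\circ$ and has density $O(n)$.

Fix $G^\circ$, with eigenvalues $\lambda_i^\circ$. Let $\mathcal T$ be the set of $\tau$ for which $G$ is an attainable element of $\mathcal G$ and $\min_i|\lambda_i-E|\le\delta$. It suffices to show that $\mathcal T$ has measure $O(\ell\delta)$.

For $\tau\in\mathcal T$ we have $|\tau|\lesssim\ell/n$. Put $e=E-\tau$ and $h=-\bar\psi\ge0$, and define

$$\Phi(e)=\overline{(\lambda^\circ-e)_+}\cdot\overline{(\lambda^\circ-e)_-},\qquad\Psi(e)=\overline{\lambda^\circ(\lambda^\circ-e)_+}.$$

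Substituting (8) in the first two identities of (7) gives

$$h(h+\tau)=\Phi(e)+O(a),\qquad\Psi(e)=\tau h+\theta\big(\|G^\circ\|^2/n+\tau^2\big)+O(a).$$

On $|e|\le2-4c_0$, both functions are Lipschitz, and (1) gives $\Phi\asymp1$ and $-\Psi'\asymp1$. In particular, $h\asymp1$.

Compare two elements of $\mathcal T$. The first equation gives $|\Delta h|\lesssim|\Delta e|+|\Delta\tau|+a$. Since $\tau=o(1)$, the second then gives

$$|\Delta e|+a\asymp|\Delta\tau|+a.$$

Thus all values of $e$ lie in an interval of length $O(\ell/n)$. Only $O(\ell)$ eigenvalues of $G^\circ$ are within $\delta$ of this interval. Each accounts for a subset of $\mathcal T$ of diameter $O(\delta)$. □

The operator that governs the derivatives of the path is $J=P-D$.

**Lemma 4.3** *W.o.p., $\|J^{-1}\|\lesssim1$. There is $\Lambda\asymp1$, depending only on $G$, with the following property. If $V,V'\in S^n$ are functions of $G$ and $z=J^{-1}V$, then w.o.p.*

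$$\|z\|_{\rm op}+\|Dz\|_{\rm op}\lesssim\frac{\|V\|}{\sqrt n},\qquad|\langle\Pi z,V'\rangle|\lesssim\frac{\|V\|\|V'\|}{\sqrt n},\qquad\|Pz\|=\sqrt\Lambda\,\|V\|+O\Big(\frac{\|V\|_1}{\sqrt n}\Big).$$

*Proof* Condition on a $G$ satisfying (5). By Theorem 3.1(iii) and the Cauchy–Schwarz inequality, an event that holds w.o.p. for uniform $L'$ also holds w.o.p. for the actual $L'$. So Lemma 3.1 applies with $D'=\Pi D\Pi$.

The block of $J$ on $\mathcal V'$ is $J'$. Its block on the span of $\hat p,\hat q$ is

$$J''=\begin{pmatrix}\langle\hat p,(1-D)\hat p\rangle&-\langle\hat p,D\hat q\rangle\\-\langle\hat p,D\hat q\rangle&-\langle\hat q,D\hat q\rangle\end{pmatrix},$$

and $|\det J''|\gtrsim1$ by Lemma 4.1(iii). Apply Lemma 3.1 to the vectors $\Pi D\hat p$ and $\Pi D\hat q$. It shows that the Schur complement of $J'$ in $J$ is $J''+O(n^{-1/2})$. Hence $\|J^{-1}\|\lesssim1$.

Put $z''=(1-\Pi)z$. Block elimination and Lemma 3.1 give

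$$\Pi z=J'^{-1}(\Pi V+\Pi Dz''),\qquad\|z''\|\lesssim\|(1-\Pi)V\|+\|V\|/\sqrt n.$$

By Lemma 4.1(i), $\|(1-\Pi)V\|\lesssim\|V\|_1/\sqrt n$, and the diagonal matrices $\hat p,\hat q,D\hat p,D\hat q$ have spectral norm $O(n^{-1/2})$. The three estimates now follow from Lemma 3.1 applied to $\Pi V$, $\Pi D\hat p$ and $\Pi D\hat q$. □

We next describe the scalar profile of the path. Define $\omega=\omega(y)>0$ by $\omega-\omega^{-\beta}=y$, and put

$$\nu=\min(\beta,1/\beta),\qquad w=\omega-y\omega',\qquad w_0=(w-yw')-(1+\nu)w.$$

Let $r=\omega'=\omega^{\beta+1}/(\omega^{\beta+1}+\beta)\in(0,1)$ and $\zeta=(2-\beta)/(\beta+1)$. Direct differentiation gives

$$w=\frac{(\beta+1)\,\omega}{\omega^{\beta+1}+\beta},\qquad\frac{w_0}w=\frac{((\beta+1)r-1)^2}\beta-\nu,\qquad w^2dy=(\beta+1)\beta^{\zeta-1}r^{\zeta-1}(1-r)^{-\zeta}dr.\tag{9}$$

We have $\omega\sim y$ as $y\to+\infty$, and $\omega\sim|y|^{-1/\beta}$ as $y\to-\infty$. Call $y<0$ the *slow side* if $\beta\ge1$, and $y>0$ the slow side otherwise. There $w\sim(1+\nu)|y|^{-\nu}$. On the whole line,

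$$|w_0|\lesssim w\lesssim(1+|y|)^{-\nu},\qquad|w_0|\lesssim(1+|y|)^{-\nu'},\qquad|w'|+|\omega''|+|\omega'''|\lesssim(1+|y|)^{-1},\tag{10}$$

where $\nu'=1$ if $\beta\ne1$, and $\nu'=3$ if $\beta=1$. In all cases $\nu'>\nu$.

When differentiating along the path, we keep $\alpha$ fixed at its value at the point considered. With $\tilde a=\alpha^{\beta/(\beta+1)}a$, (2) gives $\alpha X=f(U)$, where $f(u)=\tilde a\,\omega(u/\tilde a)$. The derivative of this matrix function is $D$. Set

$$f_1(u)=\tilde a\,w(u/\tilde a),\qquad W=f_1(U)=(\beta+1)DS,\qquad W_0=\tilde a\,w_0(U/\tilde a),\qquad y_i=u_i/\tilde a.$$

Let $z=\dot U$. Since $Pz=\alpha\dot X$ and $P\ddot U=\alpha\ddot X$, two differentiations give

$$Jz=W,\qquad\alpha\dot X=W+Dz,\qquad\alpha\big(\ddot X-(1+\nu)\dot X\big)=PJ^{-1}(W_0+Y),\tag{11}$$

where $Y=f''(U)[z,z]+2f_1'(U)[z]$ in terms of Fréchet derivatives. Also $\dot D=f''(U)[z,\cdot]+f_1'(U)$.

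We need the bounds

$$\|f''(U)[V,V']\|\lesssim\frac{\|V\|_{\rm op}\|V'\|}{\tilde a},\qquad\|f_1'(U)[V]\|^2\lesssim\sum_{i,j}\frac{V_{ij}^2}{(1+|y_i|)^2}.\tag{12}$$

For the first, (10) shows that $\omega''$ and $\omega'''$ are square integrable, so $\omega''$ has an integrable Fourier transform. By Duhamel's formula, the second derivative of $U\mapsto e^{\mathrm itU}$ is bounded by $t^2\|V\|_{\rm op}\|V'\|$. Integration against the Fourier transform gives the claim. The second bound holds because (10) implies $|w(y)-w(y')|\lesssim|y-y'|/(1+|y|)$.

Define

$$\operatorname{err}(a)=\Big(\frac1n\sum_i(1+|y_i|)^{-2\nu}\Big)^{1/2}.$$

**Proposition 4.1** *For each $a\in(0,1)$, the following hold w.o.p.: $G\in\mathcal G$, $\|J^{-1}\|\lesssim1$, and*

$$\|\dot X\|_{\rm op}+\|\dot S\|_{\rm op}\lesssim a,\qquad\|\dot X\|\asymp\|W\|,\qquad k\lesssim\frac{\|W_0\|}{\|W\|}+\operatorname{err}(a)\lesssim1.\tag{13}$$

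*Moreover, if $W_0\ne0$ and $\eta:=(\|\hat W\|_1+\|\hat W_0\|_1)/\sqrt n$ is sufficiently small, then*

$$k=\frac{\|W_0\|}{\|W\|}\Big(1-\langle\hat W,\hat W_0\rangle^2+O(\eta)\Big)^{1/2}+O(\operatorname{err}(a)).\tag{14}$$

*Proof* By (10), $\|W\|_{\rm op}\lesssim a$ and $\|W\|\lesssim a\sqrt n\operatorname{err}(a)$. Lemma 4.3, (11) and $\dot S=\alpha\dot X-z$ give the first estimate in (13), as well as $\|\dot X\|\lesssim\|W\|$. Since $\sum_jz_{ij}^2\le\|z\|_{\rm op}^2\lesssim\|W\|^2/n$, (12) gives

$$\|Y\|\lesssim\operatorname{err}(a)\,\|W\|.$$

We now bound $\|\dot X\|$ from below. If $a\ge a_1$, the Hessian of $\varphi$ is bounded. Then (3) gives $\|\dot X\|\gtrsim\|PI\|\gtrsim\sqrt n\gtrsim\|W\|$ w.o.p.

If $a\le a_1$, put $R=W+\langle z,\hat q\rangle D\hat q$. By Lemma 4.1(iv), $\|R\|\gtrsim\|W\|$. Also

$$\alpha\dot X=R+\langle z,\hat p\rangle D\hat p+D\Pi z,\qquad|\langle z,\hat p\rangle|\le\alpha\|\dot X\|.$$

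Take the inner product with $R$, and use Lemma 4.3 with $V'=DW$ and $V'=D^2\hat q$. This gives

$$\|R\|^2\le2\alpha\|\dot X\|\|R\|+O(\|W\|^2/\sqrt n).$$

Thus $\|\dot X\|\gtrsim\|W\|$, and (11) completes the proof of (13).

Finally, apply the last estimate of Lemma 4.3 to $\hat W$, $\hat W_0$ and their sum. It shows that $\Lambda^{-1/2}PJ^{-1}$ preserves the Gram matrix of $\hat W,\hat W_0$ up to $O(\eta)$. Together with (11), this proves (14). □

Call $a$ *good* if the conclusions of Proposition 4.1 hold at $a$. To pass to the whole path, set

$$\iota=\min(\nu,\nu'-\nu),\qquad a_0=n^{-10/\iota}.$$

**Proposition 4.2** *With probability tending to one, the following hold.*

(i) *The integral of $(1+k+\|\dot X\|+\|\dot S\|)\,da/a$ over the points of $[a_0,1)$ that are not good is at most $a_0/n$.*

(ii) *$\int_0^{a_0}k\,da/a=o(1)$. With $\alpha$ fixed at its value at $a_0$, $\|J^{-1}\|\lesssim1$ on $(0,a_0]$.*

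(iii) *For all $0<a'\le a\le1$, $\ \|X_a-X_{a'}\|_{\rm op}+\|S_a-S_{a'}\|_{\rm op}\le K(a-a')+a/n$.*

(iv) *At every good $a\in[a_0,c\delta]$, $\min_i|u_i|\gtrsim\delta$.*

*Proof* Part (i) follows from Proposition 4.1, Lemma 2.1, Fubini's theorem and Markov's inequality. By Lemma 4.2, we may also assume that $a_0$ is good and that $\min_i|u_i|\gtrsim\delta$ there.

Decrease $a$ from $a_0$, keeping $\alpha$ fixed. Continue as long as $\min_i|u_i|\ge n^{-2}$ and $\|J^{-1}\|$ is at most twice its initial value. On this interval $|y_i|\gtrsim1/(n^2a)$, so (10)–(12) give

$$\|\dot U\|\le n^3a^{1+\nu},\qquad\|\dot D\|\le n^4a^\nu,\qquad\|\ddot X-(1+\nu)\dot X\|\le n^8a^{1+\nu+\iota}.$$

Integrating shows that $U$ and $D$ change by $O(n^{-6})$. Hence the interval is all of $(0,a_0]$.

On this interval, the vector $a^{-1-\nu}\dot X$ has total variation $O(n^{-2})$. At $a_0$ its norm is $\gtrsim\sqrt n$, by (13) and because $\gtrsim n$ of the $y_i$ lie on the slow side. This proves (ii).

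The same bounds give $\|\dot X\|+\|\dot S\|\lesssim a$ on $(0,a_0]$. Together with (i) and (13), this proves (iii).

At good points, $x_i+s_i\asymp|u_i|+a$. Thus the least eigenvalue of $X+S$ is $\gtrsim\delta$ at $a_0$. By (iii), it remains so for $a\le c\delta$. Decreasing $c$ if necessary gives (iv). □

## 5 Total Curvature of Central Paths and Cauchy Trajectories

**Theorem 5.1** *Assume* A1 *and* A2*, fix $\beta>0$, and let $\kappa$ be the total curvature of $\{X(\mu):0<\mu\le1\}$. As $n\to\infty$:*

(i) *if $1/2<\beta<2$, then $\kappa/\log n\to\sqrt{(2-\beta)(2\beta-1)/(8\beta)}$ in probability;*

(ii) *if $\beta\in\{1/2,2\}$, then $\kappa/\sqrt{\log n}\to\sqrt{3/2}$ in probability;*

(iii) *otherwise, there is $K=K(\beta,\theta_0)$ such that $\mathbf P(\kappa\le K)\to1$.*

*Proof* Work on the event of Proposition 4.2. The points that are not good, and the intervals $(0,a_0]$ and $[a_1,1]$, contribute $O(1)$. So we consider only good $a\in[a_0,a_1]$.

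By (1) and (6), every fixed function $h$ of bounded variation satisfies

$$\sum_ih(y_i)=\frac{n\tilde a}\rho\int h(y)\,\varrho\Big(E+\frac{\tilde ay}\rho\Big)dy+O(\ell).\tag{15}$$

In particular, $\operatorname{err}(a)\lesssim a^c+\sqrt{\ell/n}$. Hence the terms $\operatorname{err}(a)$ in (13) and (14) contribute $O(1)$.

Let $Z=\sum_i(1+|y_i|)^{-2}$. By (15), $Z\lesssim na+\ell$. We also have $\#\{i:|u_i|\le x\}\lesssim nx+\ell$. Together with Proposition 4.2(iv), this gives

$$Z\lesssim\ell\,(a/\delta)^2\qquad\text{for }a\le c\delta.\tag{16}$$

*The case $\nu<1/2$.* The slow side gives $\|W\|^2\gtrsim na^{2+2\nu}$, while $\|W_0\|^2\lesssim a^2Z$. Therefore

$$\frac{\|W_0\|}{\|W\|}\lesssim a^{1/2-\nu}+\sqrt{\ell/n}\;a^{-\nu}\min(1,a/\delta).$$

The integral of the right side against $da/a$ is $O(1+\sqrt{\ell/n}\,\delta^{-\nu})=O(1)$. By (13), this proves (iii).

*Reduction for $\nu\ge1/2$.* Let $a\le c\delta$. Some eigenvalue on the slow side lies within $O(\ell/n)$ of $E$, so $\|W\|\gtrsim a(na/\ell)^\nu$. By (10), (16) and $|y_i|\gtrsim\delta/a$, we have $\|W_0\|\lesssim a\sqrt\ell\,(a/\delta)^{\nu'}$. Hence

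$$\|W_0\|/\|W\|\lesssim\min\{1,\ell^8(na)^\iota\},$$

and this range contributes $O(\log\ell)$. So do $[c\delta,\ell^2/n]$ and $[1/\ell,a_1]$, where $k\lesssim1$. Since $\log\ell=o(\sqrt{\log n})$, it remains to treat

$$\mathcal I=[\ell^2/n,\ 1/\ell].$$

Put $M=n\tilde a\varrho(E)/\rho$. By Lemma 4.1, $M\asymp na\ge\ell^2$ on $\mathcal I$. If $h$ is also integrable, (15) gives, uniformly on $\mathcal I$,

$$\sum_ih(y_i)=M\Big(\int h+o(1)\Big).\tag{17}$$

*The case $\nu>1/2$.* The functions $w^2$, $ww_0$ and $w_0^2$ are integrable. Moreover, $\sum_iw(y_i)\lesssim na^\nu\log(1/a)+\ell$, so $\eta=o(1)$ on $\mathcal I$. By (14) and (17),

$$k=\sigma+o(1),\qquad\sigma^2=\frac{\int w_0^2}{\int w^2}-\Big(\frac{\int ww_0}{\int w^2}\Big)^2.$$

By (9), $\sigma^2=\beta^{-2}\operatorname{Var}(T^2-2T)$, where $T/(\beta+1)$ has the beta distribution with parameters $\zeta$ and $1-\zeta$. The first four moments of $T$ are $2-\beta$ times

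$$1,\qquad\frac32,\qquad\frac{\beta+4}2,\qquad\frac{(\beta+4)(2\beta+5)}8.$$

Hence $\operatorname{Var}(T^2-2T)=\beta(2-\beta)(2\beta-1)/8$. Since $\int_{\mathcal I}da/a=(1+o(1))\log n$, this proves (i).

*The case $\nu=1/2$.* On the slow side $w^2\sim9/(4|y|)$, and on the other side $w^2$ is integrable. So (15) gives

$$\sum_iw(y_i)^2=\big(\tfrac94+o(1)\big)M\log(1/a).$$

The functions $ww_0$ and $w_0^2$ are integrable. By (9), with $r$ replaced by $1-r$ when $\beta=1/2$,

$$\int w_0^2\,dy=\frac38\int_0^1(9r^2-6r)^2\,\frac{dr}r=\frac{27}{32}.$$

It follows from (17) that $\langle\hat W,\hat W_0\rangle=o(1)$. Also $\sum_iw(y_i)\lesssim n\sqrt a$ and $\sum_i|w_0(y_i)|\lesssim na\log(1/a)$, so $\eta=o(1)$. Thus (14) becomes

$$k=(1+o(1))\sqrt{\frac3{8\log(1/a)}}+O(\operatorname{err}(a)).$$

Integrating over $\mathcal I$ gives $(1+o(1))\sqrt{(3/2)\log n}$, which proves (ii). □

By Example 2.1, the theorem covers the three barriers of [1] that blow up at the boundary.

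**Corollary 5.1** *Under* A1 *and* A2*, consider the Cauchy trajectory from $I$. In probability, its total curvature is $(1+o(1))(\log n)/\sqrt8$ for $-\log\det X$ and for $\det X^{-\gamma}$. It is $(1+o(1))\sqrt{(3/2)\log n}$ for $\operatorname{tr}X^{-1}$.*

## 6 Generalized Proximal-Point and Path-Following Methods

Let $D_\varphi$ be the Bregman distance of $\varphi$. Given step sizes $h_j>0$, the proximal-point sequence from $X^0=I$ is

$$X^{j+1}=\operatorname*{argmin}_{X\succ0}\{h_j\langle C,X\rangle+D_\varphi(X,X^j):\mathcal AX=b\}.$$

**Theorem 6.1** *Assume* A1 *and* A2*, and fix $\beta>0$. With probability tending to one, the central path converges to a solution $X^*$ of* (P)*, and every proximal-point sequence from $I$ satisfies*

$$\|X^j-X^*\|_{\rm op}\le K\,(1+h_0+\dots+h_{j-1})^{-1/(\beta+1)}.$$

*Proof* By Proposition 4.2(iii), $X_a$ and $S_a$ converge as $a\to0$, and $\|X_a-X^*\|_{\rm op}\lesssim a$. The limits are feasible. They are complementary because $\min(x_i,s_i)\le a$, so they are optimal. Summing the optimality conditions, as in [1, Theorem 4.1], gives $X^j=X(\mu)$ with $1/\mu=1+h_0+\dots+h_{j-1}$. □

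Now let $\beta=1$. Write $X\circ S=(XS+SX)/2$. Let $[V]_R$ be the matrix obtained by clipping the eigenvalues of $V$ to $[-R,R]$.

The following method uses the Newton system of Alizadeh et al. [18] and repeats the correction of Mehrotra [19]. The clipping is related to the centrality correctors of Gondzio [20]. There are two parameters, $\vartheta\in(0,1/2]$ and $c_1\in(0,1]$. Start from $X=S=I$ and $\mu=1$, and repeat these steps.

1. Put $\mu^+=(1-\vartheta)\mu$, $R=c_1\sqrt\mu$ and $\Delta X_0=\Delta S_0=0$.
2. For $j=1,\dots,\lceil\log_2(n^2/\mu)\rceil+3$, find $\Delta X_j\in L$ and $\Delta S_j\in L^\perp$ such that
$$S\circ\Delta X_j+X\circ\Delta S_j=\mu^+I-X\circ S-[\Delta X_{j-1}]_R\circ[\Delta S_{j-1}]_R.\tag{18}$$
3. Add the last pair to $(X,S)$ and replace $\mu$ by $\mu^+$.

All the systems in one iteration have the same matrix.

**Theorem 6.2** *Assume* A1 *and* A2*. There are $\vartheta$ and $c_1$, depending only on $\theta_0$, for which the following holds with probability tending to one. The method is well defined, and its iterates are strictly feasible with $\langle X,S\rangle\le2n\mu$. Hence, for every $\varepsilon\in(0,1)$, it reaches duality gap $\varepsilon$ in $O(\log(n/\varepsilon))$ iterations. Each of them needs one factorization and $O(\log(n/\varepsilon))$ solves.*

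*Proof* For $\Delta=(\Delta X,\Delta S)\in L\times L^\perp$, put $\|\Delta\|=\|\Delta X\|+\|\Delta S\|$. At a central point, $x_is_i=\mu$, and so

$$D_{ij}=\frac{\alpha(x_i+x_j)}{\alpha x_i+\alpha x_j+s_i+s_j}.$$

Consequently,

$$(S\circ\Delta X+X\circ\Delta S)_{ij}=\frac{\alpha x_i+\alpha x_j+s_i+s_j}{2\alpha}\,\big(J(\alpha\Delta X-\Delta S)\big)_{ij}.$$

The first factor on the right is at least $2\sqrt{\mu/\alpha}$.

Apply Proposition 4.1 to the $O(\log n)$ scheduled values of $\mu$ in $[a_0^2,1)$, and Proposition 4.2(ii) to the smaller ones. With probability tending to one, at the central point for every scheduled $\mu$,

$$\|S\circ\Delta X+X\circ\Delta S\|\ge c_2\sqrt\mu\,\|\Delta\|.\tag{19}$$

The case $\mu=1$ is immediate. The constant $c_2$ does not depend on $\vartheta$. Take $c_1=\min(1,c_2/4)$.

Suppose that the current pair is within $R/2$ of $(X(\mu),S(\mu))$. By (19), the linear map on the left of (18) then satisfies the same inequality with constant $2R$ in place of $c_2\sqrt\mu$. Clipping is a projection onto a convex set, so $\Delta\mapsto[\Delta X]_R\circ[\Delta S]_R$ is $R$-Lipschitz. Hence (18) iterates a contraction with ratio $1/2$.

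Let $\Delta^*$ be the difference between $(X(\mu^+),S(\mu^+))$ and the current pair. By Proposition 4.2(iii), both its components have spectral norm at most

$$R/2+(K\vartheta+1/n)\sqrt\mu.$$

This is at most $R$ if $\vartheta$ is a small enough constant. Thus $\Delta^*$ is not affected by clipping, and it is the fixed point of (18).

Since $\|\Delta^*\|\le2\sqrt nR$, the new pair is within $R\mu/(4n^{3/2})$ of the new central point. This is less than $c_1\sqrt{\mu^+}/2$, so the induction continues.

By Lemma 2.1, both $X(\mu^+)$ and $S(\mu^+)$ dominate $(\mu^+/n)I$. Hence the new pair is positive definite. Finally, every feasible pair satisfies $\langle X,S\rangle=\operatorname{tr}X+\operatorname{tr}S-n$. The new gap is therefore at most $n\mu^++\mu/(4n)\le2n\mu^+$. □

## 7 Final Remarks

The logarithm in Theorem 5.1 has a simple origin. The eigenvalues of $\alpha X-S$ fill an interval around zero with spacing about $1/n$. Until $a$ reaches this spacing, the problem behaves as if strict complementarity failed. For $1/2<\beta<2$, the tangent is driven by the eigenvalues of size about $a$, and it turns at a constant rate in $\log a$. Outside $[1/2,2]$, it is driven by the bulk of the spectrum and settles down. The barrier $\operatorname{tr}X^{-1}$ lies on the border between the two regimes.

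Our results concern the model A1–A2 and the arc that starts at the identity. They hold in probability, and we have not bounded the expectation of $\kappa$. We have also not treated the case in which $m/N$ tends to 0 or 1. The entropy $\operatorname{tr}(X\log X)$ is formally the limit $\beta\to0$. This suggests that its total curvature is bounded, but our proof does not cover it.

## References

1. da Cruz Neto, J.X., Ferreira, O.P., Oliveira, P.R., Silva, R.C.M.: Central paths in semidefinite programming, generalized proximal-point method and Cauchy trajectories in Riemannian manifolds. J. Optim. Theory Appl. **139**, 227–242 (2008)
2. Iusem, A.N., Svaiter, B.F., da Cruz Neto, J.X.: Central paths, generalized proximal point methods and Cauchy trajectories in Riemannian manifolds. SIAM J. Control Optim. **37**, 566–588 (1999)
3. Dedieu, J.-P., Malajovich, G., Shub, M.: On the curvature of the central path of linear programming theory. Found. Comput. Math. **5**, 145–171 (2005)
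4. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
5. Hoşten, S., Shankar, I., Torres, A.: The degree of the central curve in semidefinite, linear, and quadratic programming. arXiv:2011.15115
6. Basu, S., Mohammad-Nezhad, A.: On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630
7. Nesterov, Yu., Nemirovski, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
8. Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964–981 (1993)
9. Anstreicher, K.M., Ji, J., Potra, F.A., Ye, Y.: Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. Math. Oper. Res. **24**, 176–192 (1999)
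10. Todd, M.J.: Probabilistic models for linear programming. Math. Oper. Res. **16**, 671–693 (1991)
11. Amelunxen, D., Bürgisser, P.: Intrinsic volumes of symmetric cones and applications in convex programming. Math. Program. **149**, 105–130 (2015)
12. Semidefinite programming is almost always polynomial time. Preprint, arXiv:2612.27844 (2026)
13. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Lecture Notes in Mathematics, vol. 1317, pp. 84–106. Springer, Berlin (1988)
14. Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. In: Proceedings of the 28th Conference on Learning Theory (2015)
15. Asgari, K., Montanari, A., Saeed, B.: Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint (2025)
16. Erdős, L., Yau, H.-T., Yin, J.: Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math. **229**, 1435–1515 (2012)
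17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
18. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**, 746–768 (1998)
19. Mehrotra, S.: On the implementation of a primal-dual interior point method. SIAM J. Optim. **2**, 575–601 (1992)
20. Gondzio, J.: Multiple centrality corrections in a primal-dual method for linear programming. Comput. Optim. Appl. **6**, 137–156 (1996)
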